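# Global convergence rate of Dropout on shallow ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the stochastic *Dropout* algorithm converges on wide ReLU networks with one hidden layer, from a random initialization and at any fixed dropout probability $1-p$. The inputs are rotation invariant, and the target has a smooth, even, nonvanishing density over the neurons. Nonvanishing is generic when there are at least as many outputs as inputs. For width $f$ and polynomially small step sizes, we prove that on the time scale $pf^2/(1-p)$ the distribution of the neurons follows a weighted ultrafast diffusion equation. The error is polynomially small in $f$, uniformly in time. Consequently, (i) the excess dropout risk comes within a factor $1+o(1)$ of its global minimum, at an explicit exponential rate, and (ii) the time needed to reach a given accuracy is determined to leading order. The first layer moves macroscopically on this time scale, whereas under gradient flow without dropout it does not. The proof uses a modulated energy for the finite network.

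## 1 Introduction

*Dropout* [12] trains a neural network by removing each hidden node with probability $1-p$ at every step of stochastic gradient descent. Senen-Cerda and Sanders [20] asked how its convergence rate depends on the data, on $p$, and on the width $f$. They answered this for the gradient flow of a shallow linear network started close to a minimizer. With one output they obtained the rate $2p(1-p)\sigma_1/(pf+1-p)$, where $\sigma_1$ is the singular value of the whitened data. They left a quantitative theory for nonlinear networks open. The present paper gives one, for the stochastic algorithm itself and from a random initialization.

For nonlinear networks, projected dropout algorithms are known to converge to stationary sets [19]. Mianjy and Arora [15] bound the classification error of shallow ReLU networks that remain close to their initialization. Their rate does not depend on $p$ and does not concern minimization of the dropout objective. Chizat, Marion and Yesbay [8] classify the infinite-width limits of *Dropout* on bounded time intervals. For fixed $p$ and vanishing step size, their limit is the same as without dropout. Global minimizers for linear networks give all hidden nodes the same weight [16], and Welper [25] proves a similar equidistribution for minimizers of a related nonlinear sampling loss. These results do not say whether *Dropout* approaches the global minimum for a nonlinear network, or how long this takes.

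The closest work concerns a different algorithm. Barboni, Peyré and Vialard [6] train infinitely wide networks with an explicit penalty on the outer weights, which are optimized exactly at each instant. They discovered that the limit of vanishing penalty is the weighted ultrafast diffusion equation studied in [13], and they justify this limit on bounded time intervals under regularity assumptions. Our limit equation is theirs. We show that plain *Dropout* produces it. Here the penalty is of order $1/f$, so the width and the penalty cannot be sent to their limits one after the other. Related global convergence results add Langevin noise [22, 24]. For unregularized, infinitely wide ReLU networks with even positive target densities, [7] proves local convergence at a polynomial rate.

### 1.1 Summary of results

Let $\Psi_W(x)=W_2\vartheta(W_1x)$, where $\vartheta(t)=\max\{t,0\}$. The matrix $W_1\in\mathbb R^{f\times d}$ has rows $w_i$, and $W_2\in\mathbb R^{e\times f}$ has columns $b_i$. *Dropout* is the iteration

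$$W^{[n+1]}=W^{[n]}-\eta_n\Delta^{[n+1]},\qquad \Delta^{[n+1]}=\nabla_W\,|y-W_2F\vartheta(W_1x)|^2\,\Big|_{W=W^{[n]}}.\tag{1}$$

Each step uses a fresh sample $(x,y)$ and a fresh diagonal matrix $F$ of independent Bernoulli$(p)$ variables. For symmetric, whitened inputs the objective is (see [3])

$$\mathcal J(W)=\mathbb E|y-W_2F\vartheta(W_1x)|^2=\mathbb E|y-p\Psi_W(x)|^2+\frac{p(1-p)}2\sum_{i=1}^f|b_i|^2|w_i|^2.\tag{2}$$

Suppose that the target is $\int\nu(\theta)\vartheta(\theta\cdot x)\,d\theta$, where $d\theta$ is the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^d$. Put

$$\lambda=\frac{1-p}p,\qquad t_n=\sum_{k<n}\eta_k,\qquad \tau_n=\frac{\lambda t_n}{2f^2}.$$

We prove that the directions of the rows of $W_1^{[n]}$ are approximately distributed according to $\mu_{\tau_n}$, where

$$\partial_\tau\mu+\operatorname{div}\Big(\mu\nabla\frac{|\nu|^2}{\mu^2}\Big)=0\quad\text{on }\mathbb S,\qquad\mu_0=1.\tag{3}$$

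Let $\mathcal J_0$ be the irreducible risk. It follows that, with high probability and for all $t_n\ge f$,

$$\frac{\mathcal J(W^{[n]})-\inf\mathcal J}{\inf\mathcal J-\mathcal J_0}\le C\big(\exp(-\omega t_n)+f^{-3/(d+2)}\big),\qquad \omega=\frac{2(1-p)}{pf^2}B^2\Gamma.\tag{4}$$

Here $B=\int|\nu|\,d\theta$ is the Barron norm of the target, and $\Gamma$ is a spectral gap determined by the target. The dependence of the time scale on $p$ and $f$ is exact (Corollary 1).

The proof adapts the modulated energy method of Duerinckx [9] and Serfaty [21], including its use of a commutator estimate. For diffusion limits of other deterministic particle systems, see [18, 1].

**Outline of the paper.** Section 2 fixes notation and Section 3 states the results. Section 4 gives the main argument, and Section 5 concludes. The supporting statements are proved in the appendices.

## 2 Preliminaries

Throughout, $d\ge3$, and $|\cdot|$ is the Euclidean or Frobenius norm. We write $\langle\cdot\rangle=\frac1f\sum_{i=1}^f$ for the average over the neurons, and $[\theta]$ for the unit mass at $\theta$. We set

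$$\varepsilon=\frac\lambda{2f},\qquad s=\frac{d+2}2,\qquad r=f^{-1/(d+2)},\qquad\delta=r^3.$$

Constants $c,C>0$ may depend on the law of $(x,y)$, on $p$, and on a failure probability $\alpha$. They never depend on $f$, on time, or on the step sizes. The assumptions of Section 3.1 are in force.

### 2.1 The ReLU kernel

Since $\vartheta(t)=(|t|+t)/2$,

$$k(\theta,\theta')=\mathbb E\,\vartheta(\theta\cdot x)\vartheta(\theta'\cdot x)=k_0(\theta,\theta')+\tfrac14\theta\cdot\theta',\qquad k_0(\theta,\theta')=\tfrac14\mathbb E|\theta\cdot x||\theta'\cdot x|.$$

If $\varphi$ is the angle between $\theta$ and $\theta'$, then $k=(\sin\varphi+(\pi-\varphi)\cos\varphi)/(2\pi)$. The singularities at $\varphi=0$ and $\varphi=\pi$ are cubic, so $k,k_0\in C^2(\mathbb S\times\mathbb S)$.

Let $K,K_0$ be the integral operators with these kernels. For a finite $\mathbb R^e$-valued measure $m$, put

$$\|m\|^2=\int Km\cdot dm=\mathbb E\Big|\int\vartheta(\theta\cdot x)\,dm\Big|^2,\qquad\|m\|_0^2=\int K_0m\cdot dm.$$

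With $R(m)=\int dm(\theta)\,\theta^{\mathrm T}\in\mathbb R^{e\times d}$, we have $Km=K_0m+\frac14R(m)\theta$ and $\|m\|^2=\|m\|_0^2+\frac14|R(m)|^2$.

The operator $K$ multiplies spherical harmonics of degree $\ell$ by a number $\kappa_\ell$, which vanishes for odd $\ell\ge3$. Its even part $K_0$ is a multiple of the square of the cosine transform. The known eigenvalues of that transform ([11, Section 3.4], [4, Appendix D]) give, for even $\ell$,

$$\kappa_\ell>0,\qquad\frac{\kappa_{\ell+2}}{\kappa_\ell}=\Big(\frac{\ell-1}{\ell+d+1}\Big)^2,\qquad\kappa_\ell\asymp(1+\ell)^{-2s}.\tag{5}$$

Hence, in terms of the Sobolev space $H^s(\mathbb S)$,

$$\|K_0m\|_{H^s}\le C\|m\|_0,\qquad\Big|\int g\cdot dm\Big|\le C\|g\|_{H^s}\|m\|_0\quad\text{for even }g.\tag{6}$$

### 2.2 Dropout's risk in terms of neurons

We call $\nu$ a *target density* if

$$y=\int\nu(\theta)\vartheta(\theta\cdot x)\,d\theta+\xi,\qquad\mathbb E[\xi\,\vartheta(\theta\cdot x)]=0\ \text{ for all }\theta,$$

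and we then put $\mathcal J_0=\mathbb E|\xi|^2$. Define

$$\theta_i=\frac{w_i}{|w_i|},\qquad a_i=pf|w_i|b_i,\qquad m=\nu\,d\theta-\langle a_i[\theta_i]\rangle,$$

with $\theta_i$ arbitrary if $w_i=0$. By (2), the *scaled excess risk* is

$$\mathcal E(W):=\frac{\mathcal J(W)-\mathcal J_0}\varepsilon=\frac{\|m\|^2}\varepsilon+\langle|a_i|^2\rangle.\tag{7}$$

Let $\mathcal W_M$ be the set of $W$ such that $|W_2|^2\le M/f$ and $\frac12\le|w_i|\le2$ for all $i$. The following bounds are proved in Appendix B.

**Lemma 1.** *Let $p\in(0,1]$. On $\mathcal W_M$, the function $\mathcal J$ is $C^2$, and the stochastic gradient $\Delta$ satisfies $\mathbb E\Delta=\nabla\mathcal J$. Moreover,*

$$\mathbb E|\Delta|^2\le C_Mf,\qquad\|\nabla^2\mathcal J\|_{\rm op}\le C_Mf,\qquad|\nabla_{W_1}\mathcal J|\le2|W_2|^2+\|m\|^2.$$

## 3 Results

### 3.1 Assumptions

**Assumption 1.** The law of $x$ is rotation invariant, $\mathbb E[xx^{\mathrm T}]=\mathrm{Id}$, and $\mathbb E(|x|^4+|y|^4)<\infty$.

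**Assumption 2.** There is a smooth, even target density $\nu:\mathbb S\to\mathbb R^e$ without zeros.

**Assumption 3.** The rows of $W_1^{[0]}$ are independent and uniform on $\mathbb S$, and $W_2^{[0]}=0$. The step sizes are positive and deterministic, with $\sum\eta_n=\infty$ and $\sum\eta_n^2\le f^{-4}$.

A smooth regression problem has a smooth, even target density once the linear least-squares fit is subtracted from the labels. If $e\ge d$, this density has no zeros after almost any constant shift of the labels. For any $e$, every sufficiently large shift works. Appendix A gives the details.

### 3.2 Global convergence rate of Dropout

Equation (3) has a global smooth solution, by Proposition 2 below. Define

$$\bar{\mathcal E}(\tau)=\int\frac{|\nu|^2}{\mu_\tau}\,d\theta,\qquad d\varpi=\frac{|\nu|}B\,d\theta,\qquad\Gamma=\inf_\psi\frac{\int|\nabla\psi|^2\,d\varpi}{\operatorname{Var}_\varpi\psi}>0,\qquad\gamma=2B^2\Gamma.$$

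The infimum is over smooth, even, nonconstant functions. Note that $\omega t_n=2\gamma\tau_n$.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $p,\alpha\in(0,1)$. For all sufficiently large $f$,*

$$\inf\mathcal J=\mathcal J_0+\frac{1-p}{2pf}\big(B^2+O(\delta)\big).$$

*With probability at least $1-\alpha$, the following hold simultaneously for all $n$ with $t_n\ge f$.*

*(a) Global convergence: the bound (4) holds.*

*(b) Learning curve:*

$$|\mathcal E(W^{[n]})-\bar{\mathcal E}(\tau_n)|\le C\big(\delta+\delta^{1/2}\exp(-\gamma\tau_n)\big).$$

*(c) Distribution of the neurons: for every even $\psi\in H^s(\mathbb S)$, the neurons of $W^{[n]}$ satisfy*

$$\Big|\langle\psi(\theta_i)\rangle-\int\psi\,\mu_{\tau_n}d\theta\Big|\le C\delta^{1/2}\|\psi\|_{H^s},\qquad\Big\langle\Big|a_i-\frac{\nu(\theta_i)}{\mu_{\tau_n}(\theta_i)}\Big|^2\Big\rangle\le C\delta.$$

*(d) Prediction error: $\mathbb E|y-p\Psi_{W^{[n]}}(x)|^2\le\mathcal J_0+C\delta/f$, where the expectation is over a new sample.*

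Part (b) is two-sided, so it also determines the convergence time. Let $T_\beta$ be the first $t_n$ at which $\mathcal J(W^{[n]})-\mathcal J_0\le(1+\beta)(\inf\mathcal J-\mathcal J_0)$.

**Corollary 1.** *Suppose in addition that $|\nu|$ is not constant, and let $0<\beta<\bar{\mathcal E}(0)/B^2-1$. The equation $\bar{\mathcal E}(\tau_\beta)=(1+\beta)B^2$ has a unique solution, which does not depend on $p$. As $f\to\infty$,*

$$\frac{T_\beta}{f^2}\longrightarrow\frac{2p}{1-p}\,\tau_\beta\quad\text{in probability}.$$

*Moreover, $c\log(1/\beta)-C\le\tau_\beta\le(2\gamma)^{-1}\log(1/\beta)+C$.*

Without dropout, the directions of the neurons barely move on this time scale.

**Proposition 1.** *Let $p=1$, and let $W(t)$ solve $dW/dt=-\nabla\mathcal J(W)$ with the same data and initialization. For large $f$, with probability at least $1-\alpha$,*

$$\langle|\theta_i(t)-\theta_i(0)|^2\rangle\le C\delta\,\big(1/f+t/f^2\big)\quad\text{for all }t\ge0.$$

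### 3.3 Discussion

Training has two phases. First the outer layer fits the target while the inner layer barely moves. At the end of this phase $\mathcal E\approx\int|\nu|^2$, the squared kernel norm of the target. Then the neurons migrate until their density is approximately $|\nu|/B$. Now $\mathcal E\approx(\int|\nu|)^2$, the squared Barron norm. The ratio of these two values is arbitrarily large for concentrated $\nu$. By (c) and Proposition 2, the numbers $pf|b_i||w_i|$ end up close to $B$ in mean square. This is a nonlinear, dynamical version of the equalization in [16].

As in [20], the rate vanishes as $p\uparrow1$ and decays with the width. The rate in [20] is taken at balanced weights, where $|w_i|^2\asymp1/f$, while here $|w_i|\approx1$. The angular speed of a neuron is proportional to $|w_i|^{-2}$, which is consistent with the additional factor $1/f$ in (4).

The number of samples is polynomial in the width. A constant step $f^{-6}/(2T)$ reaches time $Tf^2$ in $2T^2f^8$ iterations, and this schedule can be continued so that Assumption 3 holds. We have not optimized the exponent. The proof uses only (2) and Lemma 1, so it also covers *Dropconnect* applied to the outer layer.

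The theorem is asymptotic in $f$ at fixed $d$. Because of the term $f^{-3/(d+2)}$ in (4), it does not assert convergence to an exact minimizer at a fixed width.

## 4 Proofs

The difficulty is the factor $1/\varepsilon\asymp f$ in (7). A stability estimate based on Lipschitz constants would grow exponentially in $f$. We instead construct a Lyapunov function whose growth rate is independent of $f$ and integrable in time.

### 4.1 Overview

- *Step 1.* We show that the solution of (3) converges exponentially in every smooth norm.
- *Step 2.* We collect the properties of the initialization and define the Lyapunov function.
- *Step 3.* We estimate the even and the linear part of the ReLU kernel separately.
- *Step 4.* We bound the drift of the Lyapunov function. This is the main step.
- *Step 5.* We show that the first phase of training makes the Lyapunov function small.
- *Step 6.* A supermartingale argument keeps it small at all later times.

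### 4.2 Key steps

***Step 1.*** Write $\chi=\exp(-\gamma\tau)$. The next result is of the type obtained in [13]. Appendix C.1 proves the version we need.

**Proposition 2.** *Equation (3) has a unique smooth positive solution for all $\tau\ge0$, and it is an even probability density. The function $q=|\nu|/\mu$ satisfies $\min|\nu|\le q\le\max|\nu|$. The function $q-B$ and each of its space-time derivatives are uniformly $O(\chi)$. Moreover, $0\le\bar{\mathcal E}-B^2\le C\chi^2$. If $|\nu|$ is not constant, then $\bar{\mathcal E}$ is strictly decreasing and $\bar{\mathcal E}-B^2\ge c\exp(-C\tau)$.*

Let $\operatorname{div}(\nu\otimes v)$ denote the vector with entries $\operatorname{div}(\nu_jv)$, and define

$$h=\frac\nu\mu,\qquad v=\nabla|h|^2,\qquad G=\frac{\operatorname{div}(\nu\otimes v)\,\nu^{\mathrm T}}{|\nu|^2},\qquad\mathcal Ag=G^{\mathrm T}g+(v\cdot\nabla)g.$$

The functions $h$ and $G$ are even, and $v(-\theta)=-v(\theta)$. In every $C^j$ norm, $h$ is bounded and $v,G$ are $O(\chi)$. We have $G\nu=\operatorname{div}(\nu\otimes v)$ and $\partial_\tau\mu=-\operatorname{div}(\mu v)$. Integration by parts and the product rule therefore give

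$$\int\nu\cdot\mathcal Ag\,d\theta=0\ \text{ for all }g\in C^1,\qquad\partial_\tau h+(v\cdot\nabla)h=Gh.\tag{8}$$

Let $X_\tau$ be the flow of $v$. It maps $d\theta$ to $\mu_\tau d\theta$. Since $\chi$ is integrable, $X_\tau$ is bounded in every $C^j$ norm, uniformly in $\tau$.

***Step 2.*** Denote the initial directions by $\theta_i^0$. The following is proved in Appendix C.2.

**Proposition 3.** *For large $f$, with probability at least $1-\alpha/3$:*

*(i) there are $a_i^*\in\mathbb R^e$ with $f\,\|\nu\,d\theta-\langle a_i^*[\theta_i^0]\rangle\|^2+\langle|a_i^*-\nu(\theta_i^0)|^2\rangle\le C\delta$;*

*(ii) $|\langle\psi(\theta_i^0)\rangle-\int\psi\,d\theta|\le Cf^{-1/2}\|\psi\|_{H^d}$ for all $\psi\in H^d(\mathbb S)$;*

*(iii) every cap of radius $\varrho\in[f^{-1/d},1]$ contains at least $cf\varrho^{d-1}$ of the $\theta_i^0$.*

From now on we fix such an initialization and take $f$ large. Put $z_i=a_i-h(\theta_i)$, and define the *modulated risk*

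$$\begin{aligned}V(W,\tau)&=\mathcal E(W)-2\int h\cdot\nu\,d\theta+\langle|h(\theta_i)|^2\rangle+\frac{C_0}f\\&=\frac{\|m\|^2}\varepsilon-2\int h\cdot dm+\langle|z_i|^2\rangle+\frac{C_0}f.\end{aligned}\tag{9}$$

By (6), $2|\int h\cdot dm|\le\|m\|^2/(2\varepsilon)+C\varepsilon$. We can therefore fix $C_0\ge1$ so that, for all $W$ and $\tau$,

$$\tfrac12H\le V\le\tfrac32H,\qquad H=\frac{\|m\|^2}\varepsilon+\langle|z_i|^2\rangle+\frac{C_0}f.\tag{10}$$

Let $\bar\theta_i=X_\tau(\theta_i^0)$ and $\rho=(1+\tau)^{-2}$. Our Lyapunov function is

$$\mathcal L=V+\rho A+Q,\qquad A=\langle|\theta_i-\bar\theta_i|^2\rangle,\qquad Q=\sum_{i=1}^f\big(|w_i|^2-|b_i|^2-1\big)^2.$$

Suppose that $\mathcal L\le r^{5/2}$. Then $\langle|a_i|^2\rangle\le C$ by (10), and $|w_i|^2\ge1-Q^{1/2}\ge\frac12$. Hence

$$|W_2|^2\le\frac Cf,\qquad\sum_i(|w_i|^2-1)^2\le2Q+2|W_2|^4\le\frac14.\tag{11}$$

***Step 3.*** The operator $\mathcal A$ has order one, but its symmetric part loses no derivative. This is proved in Appendix C.3.

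**Proposition 4.** *Every finite $\mathbb R^e$-valued measure $m$ satisfies $|\int\mathcal AK_0m\cdot dm|\le C\chi\|m\|_0^2$.*

The linear part of the kernel needs a different argument, because $\mathcal A$ maps linear functions to odd functions that $K$ does not detect. We use that an even function cannot imitate a linear one on well-mixed neurons. The proof is in Appendix C.4.

**Proposition 5.** *There is $c_1>0$ with the following property. If $A\le c_1r^2$, then every even $g\in H^s(\mathbb S;\mathbb R^e)$ and every $\Lambda\in\mathbb R^{e\times d}$ satisfy*

$$|\Lambda|^2\le C\big(\langle|g(\theta_i)+\Lambda\theta_i|^2\rangle+f^{-1}\|g\|_{H^s}^2\big).$$

***Step 4.*** In the time variable $\tau=\varepsilon t/f$, gradient flow has velocity $-f\nabla\mathcal E$. For a function $\Phi(W,\tau)$ we accordingly write $\dot\Phi=\partial_\tau\Phi-f\nabla\mathcal E\cdot\nabla\Phi$, with gradients taken in $W$.

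**Proposition 6.** *If $\mathcal L(W,\tau)\le r^{5/2}$, then $\dot{\mathcal L}\le C\rho\mathcal L$.*

*Proof.* Put $D=f|\nabla V|^2$ and $Z=f\nabla\langle|h(\theta_i)|^2\rangle$. Then $f\nabla\mathcal E=f\nabla V-Z$, so

$$\dot V=\partial_\tau V-D+Z\cdot\nabla V.$$

The $w_i$-component of $Z$ is $v(\theta_i)/|w_i|$, and its $b_i$-component is zero. Let $\tilde Z$ have $w_i$-component $|w_i|v(\theta_i)$ and $b_i$-component $G(\theta_i)b_i$. By (11), $|Z-\tilde Z|^2\le C\chi^2$. Young's inequality and $1/f\le2V$ give

$$\dot V\le\partial_\tau V+\tilde Z\cdot\nabla V-\tfrac34D+C\chi V.\tag{12}$$

*The derivative along $\tilde Z$.* Along $\tilde Z$, the direction $\theta_i$ has velocity $v(\theta_i)$, and $a_i$ has velocity $G(\theta_i)a_i$. For fixed $g\in C^1$, the derivative of $\int g\cdot dm$ is therefore

$$-\langle a_i\cdot\mathcal Ag(\theta_i)\rangle=\int\mathcal Ag\cdot dm,\tag{13}$$

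by (8). Let $u=Km/\varepsilon$. Functions inside averages are evaluated at $\theta_i$. From (7), (9), (13) and the second identity in (8),

$$\partial_\tau V+\tilde Z\cdot\nabla V=2\int\mathcal Au\cdot dm+2\langle a_i\cdot Ga_i\rangle+2\langle h\cdot Gh\rangle-2\int\nu\cdot\partial_\tau h\,d\theta.$$

By (8), $\int\nu\cdot\partial_\tau h=\int\nu\cdot(G+G^{\mathrm T})h$. Also, $a_i\cdot Ga_i+h\cdot Gh=z_i\cdot Gz_i+a_i\cdot(G+G^{\mathrm T})h$. We obtain the exact identity

$$\partial_\tau V+\tilde Z\cdot\nabla V=2\int\mathcal Au\cdot dm+2\langle z_i\cdot Gz_i\rangle-2\int(G+G^{\mathrm T})h\cdot dm.\tag{14}$$

The last two terms are at most $C\chi V$, by (6), (10) and $\|m\|\le\|m\|^2/\varepsilon+\varepsilon$. Write $u=K_0m/\varepsilon+\Lambda\theta$, where $\Lambda=R(m)/(4\varepsilon)$. By Proposition 4, the contribution of $K_0m/\varepsilon$ to (14) is also at most $C\chi V$.

*The linear part.* Let $\psi=\mathcal A(\Lambda\theta)$. Its $C^j$ norms are $O(\chi|\Lambda|)$. By (13), the remaining term in (14) is $-2\langle a_i\cdot\psi(\theta_i)\rangle$. We split

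$$\langle a_i\cdot\psi(\theta_i)\rangle=\langle z_i\cdot\psi(\theta_i)\rangle+\langle(h\cdot\psi)(\theta_i)-(h\cdot\psi)(\bar\theta_i)\rangle+\langle(h\cdot\psi)(\bar\theta_i)\rangle.$$

By (8), the function $(h\cdot\psi)\circ X_\tau$ has integral $\int\nu\cdot\psi=0$. Proposition 3(ii) thus bounds the last average by $C\chi|\Lambda|f^{-1/2}$. In total,

$$2|\langle a_i\cdot\psi(\theta_i)\rangle|\le C\chi|\Lambda|(V+A)^{1/2}\le C\chi|\Lambda|(\mathcal L/\rho)^{1/2}.\tag{15}$$

We bound $\Lambda$ in two cases.

If $A\le c_1r^2$, apply Proposition 5 to $g=K_0m/\varepsilon-h$. By (6) and (10), $\|g\|_{H^s}^2/f\le CV$. Since $\nabla_{b_i}V=2p|w_i|(a_i-u(\theta_i))$, we also have

$$\langle|g+\Lambda\theta_i|^2\rangle=\langle|u-h|^2\rangle\le2\langle|u-a_i|^2\rangle+2\langle|z_i|^2\rangle\le C(D+V).$$

Thus $|\Lambda|^2\le C(D+V)$.

If $A>c_1r^2$, then $\rho A\le r^{5/2}$ implies $\rho\le r^{1/2}/c_1$. This means that $f\le C\rho^{-2(d+2)}$. Hence

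$$|\Lambda|^2\le C\|m\|^2/\varepsilon^2\le CfV\le C\rho^{-2(d+2)}V.$$

The function $\chi$ decays faster than every power of $\rho$. In both cases (15) is therefore at most $D/4+C\rho\mathcal L$. Together with (12) and (14), this gives

$$\dot V\le-\tfrac12D+C\rho\mathcal L.\tag{16}$$

*The other terms of $\mathcal L$.* Let $P_i$ be the orthogonal projection onto $\theta_i^\perp$. Then

$$\dot\theta_i=|w_i|^{-2}v(\theta_i)-f|w_i|^{-1}P_i\nabla_{w_i}V,\qquad\partial_\tau\bar\theta_i=v(\bar\theta_i).$$

By (11) and Cauchy–Schwarz, $\dot A\le CA^{1/2}(\chi A^{1/2}+\chi f^{-1/2}+D^{1/2})$. Since $\rho$ is decreasing, the drift of $\rho A$ is at most

$$D/4+C\rho^2A+C\chi\rho(A+1/f)\le D/4+C\rho\mathcal L.$$

Finally, $\mathcal E$ is invariant under $(b_i,w_i)\mapsto(b_i/c,cw_i)$ for $c>0$. Therefore $w_i\cdot\nabla_{w_i}\mathcal E=b_i\cdot\nabla_{b_i}\mathcal E$, which gives the familiar conservation law $\dot Q=0$. Adding these estimates to (16) completes the proof. ∎

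***Step 5.*** Write $\mathcal L_n=\mathcal L(W^{[n]},\tau_n)$. Initially this is of order $f$. Convexity in the outer layer brings it down before the inner layer has moved appreciably. The proof is in Appendix C.5, which also proves Proposition 1.

**Proposition 7.** *There is a bounded stopping time $N$ such that, with probability at least $1-\alpha/3$,*

$$t_N<f,\qquad\mathcal L_N\le C\delta,\qquad|W_1^{[n]}-W_1^{[0]}|^2\le\delta\ \text{ for all }n\le N.$$

***Step 6.*** Suppose that $\mathcal L(W,\tau)\le r^{5/2}$. For every increment $U$ and every $\sigma\in[0,1]$,

$$\mathcal L(W+U,\tau+\sigma)\wedge1\le\mathcal L+\sigma\partial_\tau\mathcal L+\nabla\mathcal L\cdot U+Cf^2(|U|^2+\sigma^2).\tag{17}$$

Indeed, if $|U|\le f^{-1/2}$, then by (11) the segment from $W$ to $W+U$ lies in a fixed $\mathcal W_M$. There the Hessian of $\mathcal E$ is $O(f^2)$ by Lemma 1, and the Hessian of $\mathcal L-\mathcal E$ in $(W,\tau)$ is $O(1)$. So Taylor's theorem gives (17). If $|U|>f^{-1/2}$, then the right-hand side exceeds $1$ for $C$ large, because $|\nabla\mathcal L|=O(f^{3/2})$ and $|\partial_\tau\mathcal L|=O(1)$.

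Apply (17) with $U=-\eta_n\Delta^{[n+1]}$ and $\sigma=\sigma_n=\varepsilon\eta_n/f$. Let $\mathbb E_n$ denote expectation given the first $n$ steps. On the event $\mathcal L_n\le r^{5/2}$, Lemma 1 and Proposition 6 give

$$\mathbb E_n[\mathcal L_{n+1}\wedge1]\le\big(1+C\rho(\tau_n)\sigma_n\big)\mathcal L_n+Cf^3\eta_n^2.$$

Consequently, the process

$$\Big(\mathcal L_n\wedge1+Cf^3\sum_{k\ge n}\eta_k^2\Big)\prod_{k\ge n}\big(1+C\rho(\tau_k)\sigma_k\big),\qquad n\ge N,$$

stopped when $\mathcal L_n$ first exceeds $r^{5/2}$, is a nonnegative supermartingale. The product is bounded because $\rho$ is integrable, and $f^3\sum\eta_k^2\le1/f\le\delta$. On the event of Proposition 7, the process therefore starts below $C\delta$.

For fixed $M$ and large $f$ we have $M\delta<r^{5/2}$. The maximal inequality for nonnegative supermartingales then bounds the conditional probability that $\sup_{n\ge N}\mathcal L_n>M\delta$ by $C/M$. Choosing $M$ large, we conclude that with total probability at least $1-\alpha$,

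$$\mathcal L_n\le C\delta\quad\text{for all }n\ge N.\tag{18}$$

*Proof of Theorem 1.* We prove (a)–(d) for all $n\ge N$. Part (d) and the second bound in (c) follow from (10) and (18).

For even $\psi$, put $g=\psi h/|h|^2$. By (6), (10) and the embedding $H^s\subset L^\infty$,

$$\Big|\langle\psi(\theta_i)\rangle-\int\psi\mu\,d\theta\Big|=\Big|\langle g\cdot z_i\rangle+\int g\cdot dm\Big|\le C\|\psi\|_{H^s}V^{1/2}.$$

This completes (c).

Since $\int h\cdot\nu=\int q^2\mu=\bar{\mathcal E}$, equation (9) gives

$$\mathcal E-\bar{\mathcal E}=V-\frac{C_0}f-\Big(\langle q^2(\theta_i)\rangle-\int q^2\mu\,d\theta\Big).$$

Apply (c) to $\psi=q^2-B^2$, whose $H^s$ norm is $O(\chi)$. This proves (b).

We have $V\ge0$ for every $W$ and $\tau$. Letting $\tau\to\infty$ in (9) shows that $\inf\mathcal E\ge B^2-C_0/f$. On the other hand, (b) and Proposition 2 give $\mathcal E(W^{[n]})\le B^2+C(\exp(-2\gamma\tau_n)+\delta)$. Together these prove (a). Letting $n\to\infty$ proves the formula for $\inf\mathcal J$. ∎

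*Proof of Corollary 1.* The statements about $\tau_\beta$ follow from Proposition 2. For $n<N$, Propositions 3(ii) and 7 give $\langle|\nu(\theta_i)|^2\rangle=\bar{\mathcal E}(0)+o(1)$. Then $V(W^{[n]},0)\ge0$ implies $\mathcal E(W^{[n]})\ge\bar{\mathcal E}(0)-o(1)$, so the threshold is not reached before step $N$.

For $n\ge N$, we have $\mathcal E(W^{[n]})=\bar{\mathcal E}(\tau_n)+o(1)$ uniformly in $n$. Moreover, $\inf\mathcal E\to B^2$, the function $\bar{\mathcal E}$ is strictly decreasing, and $\sup_n\sigma_n\to0$. Hence $\lambda T_\beta/(2f^2)=\tau_\beta+o(1)$ with probability at least $1-\alpha$. Since $\alpha$ is arbitrary, the claim follows. ∎

## 5 Conclusion

Under Assumptions 1–3, *Dropout* with a fixed dropout probability brings the excess risk of a wide ReLU network within a factor $1+o(1)$ of its global minimum. Its learning curve is that of the diffusion (3) on the time scale $pf^2/(1-p)$. The data enter the rate through the Barron norm and a spectral gap. Target densities with zeros, step sizes near the stability threshold, and deeper networks remain open.

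# Appendix

## A On the assumptions

Let $Y(\theta)=\mathbb E[y\,\vartheta(\theta\cdot x)]$. A function $\nu$ is a target density exactly when $K\nu=Y$. The function $Y$ is even exactly when $\mathbb E[yx^{\mathrm T}]=0$. This is achieved by replacing $y$ with $y-\mathbb E[yx^{\mathrm T}]x$. If $Y$ is also smooth, then (5) provides a unique smooth, even $\nu$.

For example, suppose that $x$ is Gaussian or uniform on a sphere, and that $g(x)=\mathbb E[y\mid x]$ is smooth with polynomially bounded derivatives. Then $Y(O\theta)=\mathbb E[g(Ox)\vartheta(\theta\cdot x)]$ depends smoothly on the rotation $O$, so $Y$ is smooth.

Adding a constant vector to $y$ adds a fixed positive multiple of that vector to $\nu$. If $e\ge d$, then $\nu(\mathbb S)$ is a compact null set in $\mathbb R^e$. Hence the shifts for which the density has no zeros form an open set of full measure. For any $e$, this set contains all sufficiently large shifts.

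By (5), every measure that represents the same target has even part $\nu\,d\theta$. So $B$ is the least total variation of such a measure, that is, the Barron or variation norm [4].

Some condition on the zeros is needed for (3) to have a global classical solution. Suppose that $\nu(\theta_0)=0$ and $\nabla\nu(\theta_0)\ne0$. At $\theta_0$, equation (3) reads $\partial_\tau\mu=-2|\nabla\nu|^2/\mu$. Thus $\mu_\tau(\theta_0)^2=1-4|\nabla\nu(\theta_0)|^2\tau$, which vanishes in finite time.

## B Proofs of Section 2

*Proof of Lemma 1.* The sampled loss is locally Lipschitz with an integrable constant, and it is almost surely differentiable when all $w_i\ne0$. Hence $\mathbb E\Delta=\nabla\mathcal J$. Differentiating (1) gives

$$|\Delta|^2\le4\big(|W_1|^2+|W_2|^2\big)|x|^2\big(|y|+|x||W_1||W_2|\big)^2.$$

On $\mathcal W_M$ we have $|W_1|^2\le4f$ and $|W_1||W_2|\le2\sqrt M$. This proves the moment bound.

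Extend $k$ and $K\nu$ homogeneously of degree one in each argument. Up to a constant,

$$\mathcal J=-2p\sum_ib_i\cdot K\nu(w_i)+p^2\sum_{i,j}(b_i\cdot b_j)k(w_i,w_j)+\frac{p(1-p)}2\sum_i|b_i|^2|w_i|^2.$$

This function is $C^2$. Since $\sum_j|b_j|\le\sqrt M$, the Hessian block belonging to any pair of neurons is bounded by $C_M$. The operator norm is therefore at most $C_Mf$.

Finally, $\mathbb E|\vartheta(w\cdot x)-\vartheta(w'\cdot x)|^2\le|w-w'|^2$, so $\|m\|$ is $|b_i|$-Lipschitz in $w_i$. Thus $|\nabla_{w_i}\mathcal J|\le2|b_i|\|m\|+|b_i|^2$. It follows that

$$|\nabla_{W_1}\mathcal J|\le2|W_2|\|m\|+|W_2|^2\le2|W_2|^2+\|m\|^2.\qquad∎$$

## C Proofs of Section 4

### C.1 Proof of Proposition 2 – The limit equation

The operator $L=|\nu|^{-1}\operatorname{div}(|\nu|\nabla\,\cdot\,)$ is self-adjoint in $L^2(\varpi)$. Since $\mu\nabla q^2=2|\nu|\nabla q$, equation (3) is equivalent to

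$$\partial_\tau q=2q^2Lq,\qquad q_0=|\nu|.\tag{19}$$

The maximum principle keeps $q$ between $\min|\nu|$ and $\max|\nu|$, so (19) is uniformly parabolic. The Krylov–Safonov Hölder estimate and Schauder estimates on time intervals of unit length [14] then give a unique global smooth solution, with every derivative bounded uniformly in time. Uniqueness implies that $q$ is even. Conservation of mass gives $\int q^{-1}d\varpi=1/B$, and hence $\min q\le B\le\max q$.

*Upper bounds.* Let $\mathcal N=\int|\nabla q|^2d\varpi$. The spectral theorem on even functions gives $\int(Lq)^2d\varpi\ge\Gamma\mathcal N$. Therefore

$$\mathcal N'=-4\int q^2(Lq)^2d\varpi\le-4\Gamma(\min q)^2\mathcal N.\tag{20}$$

Thus $\mathcal N$ decays exponentially. By interpolation with the uniform derivative bounds, so does $\max q-\min q$. Inserting $\min q\ge B-C\exp(-c\tau)$ into (20) gives $\mathcal N\le C\chi^2$.

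The Poincaré inequality for $1/q$ now yields $\|q-B\|_{L^2}\le C\chi$. The function $q-B$ solves a linear, uniformly parabolic equation with uniformly smooth coefficients. Interior estimates therefore bound it and each of its derivatives by $C\chi$ in the supremum norm. The bounds on $\bar{\mathcal E}$ follow from $\bar{\mathcal E}-B^2=\int(q-B)^2\mu\,d\theta$.

*Lower bound.* We use logarithmic convexity, as in [2]. Let $\zeta=\partial_\tau q$ and

$$\mathcal Q=\int\frac{\zeta^2}{q^2}\,d\varpi=-\mathcal N'=-2\int\nabla q\cdot\nabla\zeta\,d\varpi.$$

Differentiating (19) gives $\partial_\tau\zeta=2q^2L\zeta+2\zeta^2/q$. Hence

$$\mathcal Q'=-4\int|\nabla\zeta|^2d\varpi+2\int\frac{\zeta^3}{q^3}\,d\varpi,\qquad\mathcal Q^2\le4\mathcal N\int|\nabla\zeta|^2d\varpi.$$

While $\mathcal N>0$, it follows that $(\mathcal Q/\mathcal N)'\le C\chi\,\mathcal Q/\mathcal N$. So this quotient is bounded, and $\mathcal N(\tau)\ge\mathcal N(0)\exp(-C\tau)$.

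If $|\nu|$ is not constant, then $\mathcal N(0)>0$, and

$$-\bar{\mathcal E}'=\int\mu|\nabla q^2|^2d\theta\ge c\,\mathcal N>0.$$

Integration from $\tau$ to infinity completes the proof. ∎

### C.2 Proof of Proposition 3 – The initialization

(i) We follow the standard analysis of random features; compare [5]. It suffices to treat one output coordinate.

Let $Y_{\ell j}$ be an orthonormal basis of spherical harmonics, and put $\phi(\theta)=(\sqrt{\kappa_\ell}\,Y_{\ell j}(\theta))_{\ell,j}$. Then $\|m\|=|\int\phi\,dm|$. Split $\phi=(\phi',\phi'')$ into the degrees $\ell\le f$ and $\ell>f$. Evaluating averages at the $\theta_i^0$, define

$$\Sigma=\int\phi'\phi'^{\mathrm T}d\theta+f^{-1}\mathrm{Id},\qquad\hat\Sigma=\langle\phi'\phi'^{\mathrm T}\rangle+f^{-1}\mathrm{Id}.$$

The addition theorem gives $\sum_jY_{\ell j}(\theta)^2\le C(1+\ell)^{d-2}$. By (5), for every $\theta$,

$$|\phi''|^2\le Cf^{-3},\qquad\phi'^{\mathrm T}\Sigma^{-1}\phi'\le C\sum_\ell(1+\ell)^{d-2}\min\{1,f\kappa_\ell\}\le Cf\delta.$$

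The matrix Chernoff inequality [23, Theorem 1.1] implies the following. Suppose that independent positive semidefinite $n\times n$ matrices have norms at most $b$, and that their sum has mean $\mathrm{Id}$. Then the sum dominates $\frac12\mathrm{Id}$ except with probability at most $n\exp(-1/(8b))$. Applied to $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$, this gives $\hat\Sigma\succeq\frac12\Sigma$ except with probability $Cf^{d-1}\exp(-c/\delta)$.

Let $\zeta=(\zeta',\zeta'')=\int\phi\nu\,d\theta-\langle\phi\nu\rangle$. Independence gives $\mathbb E[\zeta'^{\mathrm T}\Sigma^{-1}\zeta']\le C\delta$, and $|\zeta''|^2\le Cf^{-3}$ always holds. Set $c_i=\phi'(\theta_i^0)^{\mathrm T}\hat\Sigma^{-1}\zeta'$ and $a_i^*=\nu(\theta_i^0)+c_i$. Then $\zeta'-\langle c_i\phi'\rangle=\hat\Sigma^{-1}\zeta'/f$, so

$$f|\zeta'-\langle c_i\phi'\rangle|^2+\langle c_i^2\rangle=\zeta'^{\mathrm T}\hat\Sigma^{-1}\zeta'\le2\zeta'^{\mathrm T}\Sigma^{-1}\zeta'.$$

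Also, $f|\zeta''-\langle c_i\phi''\rangle|^2\le Cf^{-2}(1+\langle c_i^2\rangle)$. Markov's inequality proves (i).

(ii) Point masses are bounded in $H^{-d}$, so $\mathbb E\|\langle[\theta_i^0]\rangle-d\theta\|_{H^{-d}}^2\le C/f$. Apply Markov's inequality.

(iii) Take a maximal family of disjoint caps of radius $\varrho_0=f^{-1/d}/10$. There are $O(f)$ of them, and each contains on average a number of points of order $f\varrho_0^{d-1}\asymp f^{1/d}$. By Chernoff's bound, with probability tending to one, each contains at least half its average. A cap of radius $\varrho\in[f^{-1/d},1]$ contains at least $c(\varrho/\varrho_0)^{d-1}$ caps of the family. ∎

### C.3 Proof of Proposition 4 – The commutator estimate

The operator $\mathcal A$ preserves even functions, so both sides depend only on the even part of $m$. Both are given by double integrals of continuous kernels. By mollification, we may therefore assume that $m$ is a smooth even function.

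Put $g=K_0^{1/2}m$, so that $\|g\|_{L^2}=\|m\|_0$. Then

$$\int\mathcal AK_0m\cdot m\,d\theta=(\mathcal Ag,g)_{L^2}+\big((K_0^{-1/2}\mathcal AK_0^{1/2}-\mathcal A)g,g\big)_{L^2}.$$

The first term equals $\int(g\cdot Gg-\frac12|g|^2\operatorname{div}v)\,d\theta$, which is $O(\chi\|g\|_{L^2}^2)$. It remains to show that the operator in the second term has norm $O(\chi)$ on even functions.

Let $\Omega_{ab}=\theta_a\partial_b-\theta_b\partial_a$ be the generators of rotations. Since $v$ is tangent to $\mathbb S$,

$$v\cdot\nabla=\sum_{a<b}(\theta_av_b-\theta_bv_a)\,\Omega_{ab}.$$

Thus $\mathcal A$ is a finite sum of operators $\psi T$. Here $\psi$ is an even scalar function whose $C^j$ norms are all $O(\chi)$, and $T$ is a constant matrix or some $\Omega_{ab}$. Let $\Pi_\ell$ be the projection onto harmonics of degree $\ell$. Then $T$ commutes with $\Pi_\ell$, and $\|T\Pi_\ell\|\le C(1+\ell)$.

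Expand $\psi=\sum_{j\text{ even}}\psi_j$ into harmonics. For every $n$ we have $\|\psi_j\|_\infty\le C_n\chi(1+j)^{-n}$. The operator $K_0^{-1/2}\psi_jTK_0^{1/2}-\psi_jT$ has blocks

$$\big(\sqrt{\kappa_\ell/\kappa_{\ell'}}-1\big)\,\Pi_{\ell'}\psi_jT\Pi_\ell,\qquad\ell,\ell'\text{ even},$$

and these vanish unless $|\ell-\ell'|\le j$. For such $\ell,\ell'$ we claim that

$$(1+\ell)\big|\sqrt{\kappa_\ell/\kappa_{\ell'}}-1\big|\le C(1+j)^{s+1}.$$

This is trivial for $j=0$. If $\ell\ge2j>0$, the ratio formula in (5) gives $|\log(\kappa_\ell/\kappa_{\ell'})|\le Cj/\ell$, which implies the claim. If $\ell<2j$, then $\ell,\ell'\le3j$, and the claim follows from $\kappa_\ell\asymp(1+\ell)^{-2s}$.

There are at most $2j+1$ nonzero block diagonals. The operator thus has norm at most $C(1+j)^{s+2}\|\psi_j\|_\infty$. Summing over $j$ completes the proof. ∎

### C.4 Proof of Proposition 5 – The linear part

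We use local polynomial approximation, as in sampling inequalities [17]. We may take $e=1$ and $\Lambda\ne0$. Put

$$S^2=\langle|g(\theta_i)+\Lambda\theta_i|^2\rangle+\|g\|_{H^s}^2/f.$$

By orthogonal projection, identify a neighborhood of $\Lambda^{\mathrm T}/|\Lambda|$ on which $\Lambda\theta\ge|\Lambda|/2$ with a cube in $\mathbb R^{d-1}$. Its size depends only on $d$. Divide it into congruent *cubes* with side in $[r,2r]$. Divide each of these into $n_d^{\,d-1}$ congruent *cells*, where $n_d$ depends only on $d$ and is chosen below.

The maps $X_\tau$ are uniformly Lipschitz. By Proposition 3(iii), there is thus $c_2>0$ such that every cell, and the antipodal image of every cell, contains at least $c_2fr^{d-1}$ points $\bar\theta_i$ at distance more than $c_2r$ from its boundary.

Call an index $i$ *bad* if $|\theta_i-\bar\theta_i|>c_2r$ or $|g(\theta_i)+\Lambda\theta_i|>MS$. There are at most $f(c_1/c_2^2+M^{-2})$ bad indices. Call a cube *good* if each of its cells, and each of their antipodal images, contains some $\theta_i$ whose index is not bad. A cube that is not good accounts for at least $c_2fr^{d-1}$ bad indices, and different cubes account for different indices. For $c_1$ small and $M$ large, at least half of the cubes are therefore good.

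The number of cubes is of order $r^{-(d-1)}$, and their Sobolev–Slobodeckij seminorms satisfy $\sum_I|g|_{H^s(I)}^2\le C\|g\|_{H^s}^2$. So some good cube $I$ has $|g|_{H^s(I)}^2\le Cr^{d-1}\|g\|_{H^s}^2$. Since $s>(d-1)/2$, the Bramble–Hilbert lemma ([10], which includes fractional $s$) and the Sobolev embedding give a polynomial $P$ of degree less than $s$ with

$$\sup_I|g-P|^2\le Cr^{2s-(d-1)}|g|_{H^s(I)}^2\le CS^2.$$

In the last step we used $r^{2s}=1/f$.

Every cell of $I$ contains a point $\theta_i$ at which $P\le-|\Lambda|/2+CS$. Because $g$ is even, it also contains a point $-\theta_j$ at which $P\ge|\Lambda|/2-CS$. Suppose that $|\Lambda|>2CS$. Then $P$ is nonzero and has a zero in every cell. Equivalence of norms on polynomials and scaling give $\sup_I|\nabla P|\le C_dr^{-1}\sup_I|P|$. Hence

$$\sup_I|P|\le\frac{C_d'}{n_d}\sup_I|P|,$$

where $C_d'$ depends only on $d$. Choosing $n_d>C_d'$ gives a contradiction. ∎

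### C.5 Proofs of Propositions 7 and 1 – The first phase

*Proof of Proposition 7.* Write $V_0(W)=V(W,0)$, and recall that $h=\nu$ at $\tau=0$. Let $W_2^*$ have columns $a_i^*/(pf)$, so that $|W_2^*|^2\le C/f$. There is a constant $C_1$ such that

$$V_0(W_2^*,W_1)\le C_1\delta\quad\text{whenever }|W_1-W_1^{[0]}|^2\le\delta.\tag{21}$$

At $W_1^{[0]}$, this follows from Proposition 3(i) and (10). Moving to $W_1$ changes $\|m\|$ by at most $|W_2^*|\delta^{1/2}\le C(\delta/f)^{1/2}$. It changes each $a_i$ by at most $\delta^{1/2}|a_i^*|$, and each $\nu(\theta_i)$ by at most $C\delta^{1/2}$. So (10) gives (21).

Fix a large $M$. Let $N$ be the first $n$ at which one of the following holds:

1. $V_0(W^{[n]})\le2C_1\delta$;
2. $|W_2^{[n]}-W_2^*|^2>M/f$;
3. $|W_1^{[n]}-W_1^{[0]}|^2>\delta$;
4. $t_n\ge M/\delta$.

This stopping time is bounded because $\sum\eta_n=\infty$. For $n<N$, Lemma 1 applies to $W=W^{[n]}$. The function $\mathcal J$ is convex in $W_2$, and $V_0-\mathcal E$ does not depend on $W_2$. By (21),

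$$\nabla_{W_2}\mathcal J(W)\cdot(W_2-W_2^*)\ge\varepsilon\big(V_0(W)-V_0(W_2^*,W_1)\big)\ge\tfrac\varepsilon2V_0(W).$$

Expanding $|W_2^{[n+1]}-W_2^*|^2$ and summing over $n<N$ gives

$$\mathbb E|W_2^{[N]}-W_2^*|^2+\varepsilon\,\mathbb E\sum_{n<N}\eta_nV_0(W^{[n]})\le|W_2^*|^2+C_Mf^{-3}\le\frac Cf.\tag{22}$$

The last constant is independent of $M$ once $f$ is large. Since $V_0>2C_1\delta$ before step $N$, we get $\mathbb Et_N\le C/\delta$. By Markov's inequality, conditions 2 and 4 hold at $N$ with probability at most $C/M$.

Next, split $W_1^{[N]}-W_1^{[0]}$ into its drift and a martingale. By Lemma 1 and (10), $|\nabla_{W_1}\mathcal J|\le C_M(1+V_0)/f$ before step $N$. The martingale has second moment at most $C_Mf^{-3}$. With (22),

$$\mathbb E|W_1^{[N]}-W_1^{[0]}|\le\frac{C_M}{f\delta}.$$

Since $d\ge3$, we have $1/(f\delta^{3/2})\le f^{-1/10}$. So the probability that condition 3 holds at $N$ tends to zero.

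Choose $M$, and then $f$, large. With probability at least $1-\alpha/3$, only condition 1 holds at $N$. On this event, $t_N<M/\delta<f$ and $\tau_N\le\delta$. Since $|\partial_\tau V|\le C$, we have $V(W^{[N]},\tau_N)\le C\delta$. The failure of conditions 2 and 3 gives $Q\le C\delta$ and $A\le C(\delta/f+\tau_N^2)$. Hence $\mathcal L_N\le C\delta$. ∎

*Proof of Proposition 1.* Now $\mathcal J=\mathcal J_0+\|m\|^2$. The flow conserves $|w_i|^2-|b_i|^2=1$. By Cauchy–Schwarz and the energy identity,

$$|W(t)-W(t')|^2\le(t-t')\big(\mathcal J(W(t'))-\mathcal J_0\big)\quad\text{for }t\ge t'.\tag{23}$$

In particular, the flow exists for all times.

Work on the event of Proposition 3, and redefine $V_0=f\|m\|^2$. The proof of (21) still applies. As long as $V_0>2C_1\delta$ and $|W_1-W_1(0)|^2\le\delta$, convexity gives

$$\frac d{dt}|W_2-W_2^*|^2\le-\frac{V_0}f.$$

On this time interval, therefore, $|W_2|^2\le C/f$ and $\int V_0\,dt\le C$. Its length is at most $C/\delta$. By Lemma 1, $W_1$ moves by at most $C/(f\delta)<\delta^{1/2}$ during it.

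The interval thus ends at a time $t_0$ with $\mathcal J(W(t_0))-\mathcal J_0\le2C_1\delta/f$. Applying (23) with $t'=t_0$ gives $|W_1(t)-W_1(0)|^2\le C\delta(1+t/f)$ for all $t$. Finally, $|\theta_i(t)-\theta_i(0)|\le2|w_i(t)-w_i(0)|$, and averaging over $i$ proves the claim. ∎
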